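# A short proof of consistency for Gaussian pseudo-maximum likelihood estimates of fractional time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hualde and Robinson (2011) showed that the conditional sum of squares estimate of a parametric fractional model is consistent and asymptotically normal, however long the interval in which the memory parameter is sought. The objective function diverges on part of this interval, and existing consistency proofs treat several ranges of the memory parameter by different methods. We give one short argument for the whole interval. Passing the residuals through a causal filter of gain at most one cannot increase their sum of squares, and a single such filter yields a lower bound that converges uniformly and still identifies the parameters. The only limit theorem needed is the ergodic theorem, convergence is almost sure, and two moments suffice. The same inequality shortens the proof of asymptotic normality and gives consistency in a multivariate model.

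## 1. Introduction

Fractional models describe antipersistent, short memory, long memory and nonstationary series by means of one real parameter $\delta_0$. In the formulation of Hualde and Robinson [10], the observed series is

$$x_t=\Delta^{-\delta_0}\{u_t\mathbf 1(t>0)\},\qquad u_t=\theta(L;\varphi_0)\varepsilon_t,\qquad t=0,\pm1,\dots. \tag{1.1}$$

Here $L$ is the lag operator, $\Delta=1-L$, and $\varepsilon_t$ is white noise. The function $\theta(s;\varphi)=\sum_{j\ge0}\theta_j(\varphi)s^j$ is known up to the vector $\varphi\in\mathbb R^p$, which may be empty. It has real coefficients and $\theta(0;\varphi)=1$. Rational $\theta$ gives the FARIMA models, and the exponential model of [3] is also included.

Write $\phi(s;\varphi)=1/\theta(s;\varphi)=\sum_{j\ge0}\phi_j(\varphi)s^j$ and $\tau=(\delta,\varphi')'$. The true value $\tau_0$ lies in $\mathcal T=[\nabla_1,\nabla_2]\times\Psi$, where $\nabla_1<\nabla_2$ are arbitrary real numbers and $\Psi$ is compact. The conditional sum of squares estimate $\hat\tau$ is any measurable minimizer over $\mathcal T$ of

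$$R_n(\tau)=\frac1n\sum_{t=1}^n\varepsilon_t^2(\tau),\qquad \varepsilon_t(\tau)=\Delta^\delta\phi(L;\varphi)x_t. \tag{1.2}$$

For stationary series, strong consistency of Whittle estimates goes back to [8] and [7], and that of the conditional sum of squares estimate is given in [14]. The use of $\hat\tau$ without a stationarity restriction was advocated in [1]. The obstacle to a proof is that $R_n(\tau)$ has a finite limit only when $\delta>\delta_0-\frac12$.

The main result of [10], its Theorem 2.1, is that $\hat\tau$ is nevertheless consistent. The proof divides $[\nabla_1,\nabla_2]$ into four parts. It uses fourth moment bounds for quadratic forms, periodogram approximations, and weak convergence of a process indexed by $\delta$. Related theory covers cointegrated systems [12], multivariate models [13], heteroskedastic innovations [5] and deterministic trends [9]. Almost sure convergence was obtained in [6] for FARIMA models whose innovations are independent, have more than two moments and satisfy a distributional smoothness condition. To our knowledge, all of these proofs split the parameter space at or near the point where the objective function begins to diverge.

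Such a split is unnecessary. Divergence of $R_n$ is caused by the singularity of $(1-s)^{\delta-\delta_0}$ at $s=1$. We cancel it by applying to the residuals the filter

$$h_a(s)=\left(\frac{1-s}{1+a-s}\right)^m,\qquad a>0, \tag{1.3}$$

where $m$ is a fixed, sufficiently large integer. The filtered sum of squares is at most $R_n$, and it converges uniformly on all of $\mathcal T$. For small $a$ the filter is close enough to the identity that the limit still rules out false parameter values. The filter appears only in the proof, and the estimate is unchanged.

Several ingredients are classical. Bounding an objective function below by a regularized one, and then removing the regularization, is Hannan's device [8] for the Whittle likelihood (see also [4], Section 10.8). The compactness step is Wald's [15]. Lemma 1 below is the standard norm bound for a triangular Toeplitz matrix, and Lemma 2 adapts the polynomial approximation argument of [8]. Deterministic lower bounds for sums of squares also occur in [9, 10], but they cumulate the residuals and so strengthen the singularity. What we believe to be new is the use of (1.3), which brings Hannan's device to nonstationary residuals with no error term.

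Section 2 proves Theorems 2.1 and 2.2 of [10] under weaker conditions, and uses no lemma from that paper. Section 3 treats vector series, and Section 4 contains further comments. The two lemmas are stated and proved in Section 5.

## 2. Consistency and asymptotic normality

### 2.1. Consistency of $\hat\tau$

Let $D=\{s\in\mathbb C:|s|\le1\}$. We impose two conditions.

**A1.**

- (i) If $\varphi\in\Psi$ and $\varphi\ne\varphi_0$, then $\theta(\cdot\,;\varphi)$ and $\theta(\cdot\,;\varphi_0)$ are different functions.
- (ii) $\theta(s;\varphi)$ is continuous and nonzero on $D\times\Psi$, and analytic in $s$ for $|s|<1$.

These requirements follow from those of [10]. Part (i) is implied by A1(i) there. The smoothness conditions of [10] are taken, in its display (2.1), to provide the bound $\sup_\Psi|\theta_j(\varphi)|=O(j^{-1-\varsigma})$ with $\varsigma>\frac12$. The series for $\theta$ then converges uniformly on $D\times\Psi$. Each $\theta_j$ is continuous, by A1(iii) of [10] and bounded convergence in the Fourier integral. Together with the absence of zeros, A1(iv) of [10], this gives (ii). Comment (3) in Section 4 shows that the theorem is false without some such uniformity in $\varphi$.

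**A2.** The $\varepsilon_t$ are stationary, ergodic and uncorrelated, with mean zero and variance $\sigma_0^2\in(0,\infty)$.

Unlike A2 of [10], this involves no martingale structure and no third or fourth moments.

We use the following notation. For a real power series $g(s)=\sum_{j\ge0}g_js^j$ and a sequence $y$, put

$$(g*y)_t=\sum_{j=0}^{t-1}g_jy_{t-j}\quad(t\ge1),\qquad \|y\|_n^2=\frac1n\sum_{t=1}^ny_t^2.$$

The operation $g*$ multiplies the formal series $\sum_{t\ge1}y_ts^t$ by $g(s)$, so $h*(g*y)=(hg)*y$. Thus (1.1) and (1.2) give exactly

$$\varepsilon_t(\tau)=(c_\tau*u)_t,\qquad R_n(\tau)=\|c_\tau*u\|_n^2,\qquad c_\tau(s)=(1-s)^{\delta-\delta_0}\phi(s;\varphi). \tag{2.1}$$

Let $\mathcal H$ be the space of functions that are continuous on $D$ and analytic in its interior, with real Taylor coefficients. Its norm is $\|g\|_\infty=\max_D|g|$. The letter $K$ denotes a generic finite constant, and $\|\cdot\|$ the Euclidean norm.

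Under A1 and A2, $u_t$ is stationary and ergodic, with bounded spectral density $\sigma_0^2|\theta(e^{i\lambda};\varphi_0)|^2/2\pi$. If $\sum g_j^2<\infty$, the untruncated sum $g(L)u_t=\sum_{j\ge0}g_ju_{t-j}$ therefore converges in mean square. It equals $\sum_{j\ge0}d_j\varepsilon_{t-j}$, where $\sum d_js^j=g(s)\theta(s;\varphi_0)$, and

$$V(g):=E\{g(L)u_t\}^2=\frac{\sigma_0^2}{2\pi}\int_{-\pi}^{\pi}|g(e^{i\lambda})\theta(e^{i\lambda};\varphi_0)|^2\,d\lambda=\sigma_0^2\sum_{j\ge0}d_j^2\le K\sum_{j\ge0}g_j^2. \tag{2.2}$$

In particular, $V$ is continuous on $\mathcal H$.

**Theorem 2.1.** *Under (1.1), A1 and A2, $\hat\tau\to\tau_0$ almost surely as $n\to\infty$.*

*Proof.* Since $c_{\tau_0}=\phi(\cdot\,;\varphi_0)\in\mathcal H$, Lemma 2 and (2.2) give $R_n(\tau_0)\to\sigma_0^2$ a.s. Fix $\epsilon>0$ such that the compact set $\overline N_\epsilon=\{\tau\in\mathcal T:\|\tau-\tau_0\|\ge\epsilon\}$ is nonempty. Because $R_n(\hat\tau)\le R_n(\tau_0)$, it suffices to show that

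$$\liminf_{n\to\infty}\ \inf_{\tau\in\overline N_\epsilon}R_n(\tau)>\sigma_0^2\qquad\text{a.s.} \tag{2.3}$$

*A lower bound.* Take an integer $m>\delta_0-\nabla_1$ in (1.3). For $s\in D$ we have $\operatorname{Re}(1-s)\ge0$, so $|1+a-s|$ is strictly increasing in $a\ge0$. Hence $h_a\in\mathcal H$, $\|h_a\|_\infty\le1$, and $|h_a(s)|$ is nondecreasing as $a\downarrow0$. The product

$$h_a(s)c_\tau(s)=(1-s)^{m+\delta-\delta_0}(1+a-s)^{-m}\phi(s;\varphi)$$

is continuous on $D\times\mathcal T$, because $m+\delta-\delta_0\ge m+\nabla_1-\delta_0>0$. So $\tau\mapsto h_ac_\tau$ maps $\mathcal T$ continuously onto a compact subset of $\mathcal H$. For each fixed $a$, Lemmas 1 and 2 now give

$$R_n(\tau)\ \ge\ \|(h_ac_\tau)*u\|_n^2\ \longrightarrow\ U_a(\tau):=V(h_ac_\tau)\qquad\text{a.s., uniformly on }\mathcal T. \tag{2.4}$$

By (2.2), $U_a(\tau)$ is continuous in $\tau$ and nondecreasing as $a\downarrow0$.

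*Identification.* Fix $\tau\ne\tau_0$ and write $k(s)=c_\tau(s)\theta(s;\varphi_0)=1+\sum_{j\ge1}k_js^j$. Suppose that $k\equiv1$. Then $(1-s)^{\delta-\delta_0}=\theta(s;\varphi)/\theta(s;\varphi_0)$ has a finite nonzero limit as $s\uparrow1$. This forces $\delta=\delta_0$, and then $\varphi=\varphi_0$ by A1(i), a contradiction. So $k_j\ne0$ for some $j\ge1$.

As $a\downarrow0$, $h_ak\to k$ uniformly on $|s|\le\frac12$, so each Taylor coefficient converges. By (2.2), $U_a(\tau)/\sigma_0^2$ is the sum of the squared coefficients of $h_ak$. Keeping only those of orders $0$ and $j$, we obtain

$$\lim_{a\downarrow0}U_a(\tau)\ge\sigma_0^2(1+k_j^2)>\sigma_0^2, \tag{2.5}$$

where the limit may be infinite.

*Compactness.* The sets $\{\tau\in\mathcal T:U_a(\tau)>\sigma_0^2\}$ are relatively open and grow as $a\downarrow0$. By (2.5) they cover $\overline N_\epsilon$, so one of them contains it. For that value of $a$, continuity gives $\min_{\overline N_\epsilon}U_a>\sigma_0^2$, and (2.3) follows from (2.4). ∎

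### 2.2. Asymptotic normality of $\hat\tau$

For the limit distribution we add the following.

**A3.**

- (i) $\tau_0$ is an interior point of $\mathcal T$.
- (ii) $\sum_j j^2\phi_j^2(\varphi_0)<\infty$. The first and second derivatives of $\phi(s;\varphi)$ in $\varphi$ exist and are continuous in $(s,\varphi)$, for $s\in D$ and $\varphi$ near $\varphi_0$.
- (iii) The matrix $\mathbf A=\sum_{j\ge1}\mathbf m_j\mathbf m_j'$ is nonsingular, where $\mathbf m_j=(-1/j,\mathbf b_j')'$ and $\mathbf b_j=\sum_{l=0}^{j-1}\theta_l(\varphi_0)\,\partial\phi_{j-l}(\varphi_0)/\partial\varphi$.
- (iv) $E(\varepsilon_t\mid\mathcal F_{t-1})=0$ and $E(\varepsilon_t^2\mid\mathcal F_{t-1})=\sigma_0^2$ a.s., where $\mathcal F_t=\sigma(\varepsilon_l:l\le t)$.

Parts (i) and (iii) are as in [10], with the same matrix $\mathbf A$, and (iv) is part of A2 there. In [10] the $\phi_j$ and their first two derivatives are continuous and uniformly $O(j^{-1-\varsigma})$ near $\varphi_0$, with $\varsigma>\frac12$; see its (2.2) and the display following its A3. This implies (ii), by uniform convergence of the differentiated series.

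**Theorem 2.2.** *Under (1.1) and A1–A3, $n^{1/2}(\hat\tau-\tau_0)\to_dN(0,\mathbf A^{-1})$ as $n\to\infty$.*

*Proof.* By Theorem 2.1 and A3(i), the gradient of $R_n$ vanishes at $\hat\tau$ with probability tending to one. Applying the mean value theorem to each of its components, it suffices to prove

$$\frac12\frac{\partial^2R_n(\bar\tau)}{\partial\tau\,\partial\tau'}\to_p\sigma_0^2\mathbf A\qquad\text{whenever }\bar\tau\to_p\tau_0, \tag{2.6}$$

$$\frac{\sqrt n}2\frac{\partial R_n(\tau_0)}{\partial\tau}\to_dN(0,\sigma_0^4\mathbf A). \tag{2.7}$$

Truncation errors are controlled by (2.2): if $\sum g_j^2<\infty$, then

$$E\{g(L)u_t-(g*u)_t\}^2\le K\sum_{j\ge t}g_j^2\to0\qquad\text{as }t\to\infty. \tag{2.8}$$

*Proof of (2.6).* Let $N\subset\mathcal T$ be a closed ball about $\tau_0$, of radius at most $\frac18$, on which A3(ii) applies. Let $g_\tau$ be $c_\tau$ or one of its first or second partial derivatives in $\tau$. Differentiating Cauchy's formula under the integral sign shows that $g_\tau$ is analytic in $|s|<1$, and that $(g_\tau*u)_t$ is the corresponding derivative of $\varepsilon_t(\tau)$.

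Each $g_\tau$ is the product of $(1-s)^{\delta-\delta_0}\log^l(1-s)$, for some $l\in\{0,1,2\}$, with $\phi$ or one of its derivatives in $\varphi$. Hence $\tilde g_\tau(s)=(1-s)^{1/4}g_\tau(s)$ is continuous on $D\times N$, and $\tau\mapsto\tilde g_\tau$ is continuous from $N$ into $\mathcal H$.

The coefficients of $(1-s)^{-1/4}$ are $O(j^{-3/4})$, and so are square summable. By Lemma 1 the same is true of the coefficients of $g_{\tau_0}=\tilde g_{\tau_0}(1-s)^{-1/4}$. By (2.2), $w=(1-s)^{-1/4}*u$ satisfies $E\|w\|_n^2\le K$. Since $g_\tau*u=\tilde g_\tau*w$, Lemma 1 and (2.8) give, on the event $\bar\tau\in N$,

$$\|g_{\bar\tau}*u-g_{\tau_0}(L)u\|_n\le\|\tilde g_{\bar\tau}-\tilde g_{\tau_0}\|_\infty\|w\|_n+\|g_{\tau_0}*u-g_{\tau_0}(L)u\|_n=o_p(1). \tag{2.9}$$

Let $\dot c$ and $\ddot c$ be the gradient and Hessian of $c_\tau$ at $\tau_0$, and put $\zeta_t=\dot c(L)u_t$ and $\Xi_t=\ddot c(L)u_t$. These are square integrable and, jointly with $\varepsilon_t$, stationary and ergodic. They are $\mathcal F_{t-1}$-measurable, because $c_\tau(0)=1$ for every $\tau$. Also $\dot c(s)\theta(s;\varphi_0)=\sum_{j\ge1}\mathbf m_js^j$, so $E\zeta_t\zeta_t'=\sigma_0^2\mathbf A$.

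By (2.9) and the Cauchy–Schwarz inequality, the left side of (2.6) is

$$\frac1n\sum_{t=1}^n\left\{\frac{\partial\varepsilon_t(\bar\tau)}{\partial\tau}\frac{\partial\varepsilon_t(\bar\tau)}{\partial\tau'}+\varepsilon_t(\bar\tau)\frac{\partial^2\varepsilon_t(\bar\tau)}{\partial\tau\,\partial\tau'}\right\}=\frac1n\sum_{t=1}^n(\zeta_t\zeta_t'+\varepsilon_t\Xi_t)+o_p(1).$$

Since $E\varepsilon_t\Xi_t=0$, the ergodic theorem gives (2.6).

*Proof of (2.7).* We decompose the score in the usual way (cf. [14]). With $z=\dot c*u$ and $v_t=\varepsilon_t-\varepsilon_t(\tau_0)$, the left side of (2.7) is

$$n^{-1/2}\sum_{t=1}^n\varepsilon_t\zeta_t+n^{-1/2}\sum_{t=1}^n\varepsilon_t(z_t-\zeta_t)-n^{-1/2}\sum_{t=1}^nv_tz_t. \tag{2.10}$$

By A3(iv), the second term has mean squared norm $\sigma_0^2n^{-1}\sum_{t\le n}E\|z_t-\zeta_t\|^2$, which tends to zero by (2.8). Next, $Ev_t^2\le Kt^{-2}$ by (2.8) and A3(ii), while $E\|z_t\|^2\le K$ by (2.2). The third term therefore has expected norm $O(n^{-1/2}\log n)$.

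For the first term we use the Billingsley–Ibragimov theorem [2, 11]: if $\eta_t$ is a stationary ergodic martingale difference sequence with finite variance, then $n^{-1/2}\sum_{t\le n}\eta_t\to_dN(0,E\eta_1^2)$. By A3(iv) it applies to $\eta_t=\varepsilon_t\nu'\zeta_t$ for any fixed vector $\nu$, and $E\eta_1^2=\sigma_0^4\nu'\mathbf A\nu$. The Cramér–Wold device gives (2.7). ∎

## 3. Multivariate extension

Now let $x_t$, $u_t$ and $\varepsilon_t$ be $r\times1$ vectors. For $\delta\in\mathbb R^r$ put $\Lambda(s;\delta)=\operatorname{diag}\{(1-s)^{\delta_1},\dots,(1-s)^{\delta_r}\}$. The vector model of [10] is

$$x_t=\Lambda^{-1}(L;\delta_0)\{u_t\mathbf 1(t>0)\},\qquad u_t=\Theta(L;\varphi_0)\varepsilon_t, \tag{3.1}$$

where $\Theta$ is a power series with real $r\times r$ coefficients and $\Theta(0;\varphi)=I_r$. Let $\mathcal T$ be any compact subset of $\mathbb R^r\times\Psi$ containing $\tau_0$, so that restrictions among the memory parameters are allowed. The residuals are

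$$\varepsilon_t(\tau)=\Theta^{-1}(L;\varphi)\Lambda(L;\delta)x_t=(C_\tau*u)_t,\qquad C_\tau(s)=\Theta^{-1}(s;\varphi)\Lambda(s;\delta-\delta_0).$$

We take $\hat\tau$ to minimize $\det\Sigma_n(\tau)$ over $\mathcal T$, where $\Sigma_n(\tau)=n^{-1}\sum_{t\le n}\varepsilon_t(\tau)\varepsilon_t(\tau)'$.

Hualde and Robinson left the consistency of this estimate open and studied a one-step estimate instead. Nielsen [13] later proved consistency of conditional sum of squares estimates in multivariate fractional models. Because $h_a$ is scalar, the proof in Section 2.1 carries over with little change.

**A4.**

- (i) If $\varphi\in\Psi$ and $\varphi\ne\varphi_0$, then $\Theta(\cdot\,;\varphi)$ and $\Theta(\cdot\,;\varphi_0)$ are different functions.
- (ii) $\Theta$ is continuous and nonsingular on $D\times\Psi$, and analytic in $s$ for $|s|<1$.
- (iii) The $\varepsilon_t$ are stationary, ergodic and serially uncorrelated, with mean zero and finite positive definite covariance matrix $\Sigma_0$.

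**Theorem 3.1.** *Under (3.1) and A4, $\hat\tau\to\tau_0$ almost surely as $n\to\infty$.*

*Proof.* In (1.3), take an integer $m>\max_i\max_{\mathcal T}(\delta_{0i}-\delta_i)$. Then $h_aC_\tau$ is continuous on $D\times\mathcal T$. Let $\Sigma_{n,a}(\tau)$ be the sample second moment matrix of $(h_aC_\tau)*u$. Lemma 1, applied to the sequence $\nu'\varepsilon_t(\tau)$ for each $\nu\in\mathbb R^r$, shows that $\Sigma_n(\tau)\ge\Sigma_{n,a}(\tau)$ in the ordering of nonnegative definite matrices.

Put $G(s)=C_\tau(s)\Theta(s;\varphi_0)=I_r+\sum_{j\ge1}G_js^j$, and let $G_{a,j}$ be the coefficients of $h_aG$. Apply Lemma 2 to the rows of $h_aC_\tau$ and to their pairwise sums. This gives, a.s. and uniformly on $\mathcal T$,

$$\Sigma_{n,a}(\tau)\to U_a(\tau):=\frac1{2\pi}\int_{-\pi}^{\pi}|h_a(e^{i\lambda})|^2G(e^{i\lambda})\Sigma_0G(e^{-i\lambda})'\,d\lambda=\sum_{j\ge0}G_{a,j}\Sigma_0G_{a,j}'.$$

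In the same way $\Sigma_n(\tau_0)\to\Sigma_0$ a.s. The determinant is continuous, and is monotone on nonnegative definite matrices. Hence $\det\Sigma_n(\tau)\ge\det\Sigma_{n,a}(\tau)\to\det U_a(\tau)$ a.s. and uniformly, and the limit is continuous in $\tau$ and nondecreasing as $a\downarrow0$.

If $G\equiv I_r$, the diagonal matrix $\Lambda(s;\delta-\delta_0)=\Theta(s;\varphi)\Theta^{-1}(s;\varphi_0)$ has a finite nonsingular limit as $s\uparrow1$. Then $\delta=\delta_0$, and so $\varphi=\varphi_0$. Thus for $\tau\ne\tau_0$ some $G_j$ with $j\ge1$ is nonzero, and

$$\lim_{a\downarrow0}\det U_a(\tau)\ge\det(\Sigma_0+G_j\Sigma_0G_j')>\det\Sigma_0.$$

The compactness step of Theorem 2.1, with $\det U_a$ and $\det\Sigma_0$ in place of $U_a$ and $\sigma_0^2$, completes the proof. ∎

## 4. Further comments and extensions

(1) The value $\delta_0-\frac12$ plays no part in the proof of Theorem 2.1. It determines only whether the limit in (2.5) is finite. By monotone convergence that limit is $(\sigma_0^2/2\pi)\int_{-\pi}^{\pi}|k(e^{i\lambda})|^2d\lambda$, which is infinite exactly when $\delta\le\delta_0-\frac12$. The compactness step, with an arbitrary constant in place of $\sigma_0^2$, then shows that $R_n\to\infty$ a.s., uniformly on this part of $\mathcal T$. The argument gives no rate of divergence, and does not replace the moment bounds of [6].

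(2) The proof also avoids a step in [10] that needs repair. For $\delta$ below and bounded away from $\delta_0-\frac12$, that paper bounds $R_n$ below by the squared mean of the residuals. Its (2.41) then requires the continuous Gaussian process $\delta\mapsto\int_0^1(1-v)^{\delta_0-\delta}dB(v)$, where $B$ is Brownian motion, to have almost surely no zero in an interval. However, the values of this process at two distinct points have a nonsingular normal distribution. They have opposite signs with positive probability, and then the process has a zero between them. Theorem 2.1 shows that the conclusion of [10] is unaffected.

(3) The smoothness conditions in A1 of [10] must be understood with some uniformity in $\varphi$, as they are in that paper's (2.1). If they are imposed only for each $\varphi$ and each frequency separately, consistency can fail, as follows.

Let the $\varepsilon_t$ be independent random signs. Take $\Psi=\{-1,0\}\cup\{1/l:l\ge1\}$, $\tau_0=(0,-1)'$, $\theta(s;-1)=1$ and $\theta(s;0)=e^s$, so that $x_t=\varepsilon_t$ for $t\ge1$. List the polynomials $1\pm s\pm\dots\pm s^d$, $d\ge1$, as $p_1,p_2,\dots$, with degrees $d_1,d_2,\dots$. Let $P_l$ be the Taylor polynomial of $\log p_l$ of order $d_l$ at the origin.

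The compact set $S_l=\{1\}\cup\{e^{i\lambda}:1/l\le|\lambda|\le\pi\}$ has connected complement. By Runge's theorem, any function analytic near $S_l$ is a uniform limit of polynomials on $S_l$. Applying this to $(s-P_l(s))/s^{d_l+1}$ gives a polynomial $Q_l$, which by symmetry may be taken real, with $|P_l(s)+s^{d_l+1}Q_l(s)-s|<1/l$ on $S_l$. Define

$$\theta(s;1/l)=\exp\{P_l(s)+s^{d_l+1}Q_l(s)\}=p_l(s)+O(s^{d_l+1})\qquad(s\to0).$$

These functions are entire, zero-free and nonconstant, so their moduli are not identically one on the unit circle. They converge to $\theta(s;0)$ at every point of the circle. The pointwise conditions therefore all hold.

For any $n\ge2$, there is an $l$ with $\sum_{t\le n}x_ts^{t-1}=x_1p_l(s)$. At $\tau=(0,1/l)'$ we then have $\varepsilon_t(\tau)=0$ for $2\le t\le n$. Since $\varepsilon_1(\tau)=x_1$ for all $\tau$, every minimizer satisfies $\varepsilon_2(\hat\tau)=0$. But when $\varphi=-1$ and $|\delta|<1$, $\varepsilon_2(\tau)=x_2-\delta x_1\ne0$. Hence $\|\hat\tau-\tau_0\|\ge1$ for all $n\ge2$.

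## 5. Technical lemmas

To cover Section 3, we let $g$ be a row of $r$ elements of $\mathcal H$, written $g\in\mathcal H^r$, and let sequences take values in $\mathbb R^r$. Euclidean norms replace absolute values in the definitions of $\|g\|_\infty$ and $\|y\|_n$. Section 2 uses only $r=1$.

**Lemma 1.** *For every $g\in\mathcal H^r$, every sequence $y$ and every $n\ge1$,*

$$\|g*y\|_n\le\|g\|_\infty\|y\|_n.$$

*Proof.* Put $Y(s)=\sum_{t=1}^ny_ts^t$. For $t\le n$, $(g*y)_t$ is the coefficient of $s^t$ in $g(s)Y(s)$. Using Parseval's identity twice,

$$\sum_{t=1}^n(g*y)_t^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|g(e^{i\lambda})Y(e^{i\lambda})|^2\,d\lambda\le\|g\|_\infty^2\sum_{t=1}^n\|y_t\|^2.\qquad∎$$

**Lemma 2.** *Let $u_t$ be stationary and ergodic, with mean zero and bounded spectral density, and put $V(g)=E\{g(L)u_t\}^2$. If $\mathcal G\subset\mathcal H^r$ is compact, then as $n\to\infty$*

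$$\sup_{g\in\mathcal G}\bigl|\,\|g*u\|_n^2-V(g)\bigr|\to0\qquad\text{a.s.}$$

*Proof.* If $q$ is a polynomial, then $(q*u)_t=q(L)u_t$ for $t>\deg q$. The ergodic theorem thus gives $\|q*u\|_n^2\to V(q)$ a.s. It also gives $\|u\|_n^2\to E\|u_1\|^2$ a.s.

Polynomials are dense in $\mathcal H^r$. Indeed, $g(\rho s)\to g(s)$ uniformly on $D$ as $\rho\uparrow1$, and for $\rho<1$ the Taylor series of $g(\rho s)$ converges uniformly on $D$. Given $\eta>0$, compactness therefore provides polynomials $q_1,\dots,q_M$ such that every $g\in\mathcal G$ is within $\eta$ of one of them.

Both $\|g*u\|_n$ and $V(g)^{1/2}$ are seminorms in $g$. The first is at most $\|g\|_\infty\|u\|_n$, by Lemma 1. The second is at most $K\|g\|_\infty$, because the spectral density is bounded. Hence

$$\sup_{g\in\mathcal G}\bigl|\,\|g*u\|_n-V(g)^{1/2}\bigr|\le\max_{i\le M}\bigl|\,\|q_i*u\|_n-V(q_i)^{1/2}\bigr|+\eta(\|u\|_n+K).$$

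Let $n\to\infty$, and then let $\eta\downarrow0$ along a sequence. The left side tends to zero a.s. Since $V$ is bounded on $\mathcal G$, the squares also converge uniformly. ∎
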